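\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,tcolorbox,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{tbox}{colback=blue!5!white,colframe=white,boxrule=0pt,left=0mm,right=0mm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sym}{\mathrm{Sym}(d)}
\newcommand{\rb}{\mathrm{B}}
\newcommand{\rf}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}

\title{Clipped Gradient Descent for Overparameterized Matrix Factorization: Tight Global Rates and the Exact Spectral Floor}
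\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a full-width factorization $f(WW^\top)$ of a convex loss underlies overparameterized matrix sensing and the training of wide quadratic networks.
The theorem of Chizat and Bach shows that its continuous-time limit can converge only to a global minimum, but gives no running time.
Chizat's quantitative version needs a lower bound $\alpha$ on the density of neurons and takes time $O(1/(\alpha\eps^2))$ to reach accuracy $\eps$.
We determine what such a lower bound is worth in the factorized model.
If the eigenvalues of $WW^\top$ are clipped from below at a polynomially small level $\alpha$, or at any smaller level, the worst-case iteration count over smooth convex losses is $\Theta(\log^2(1/\alpha)/\eps^2)$.
The upper bound is deterministic and global, and the dimension enters only through the logarithm.
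For strongly convex losses of any condition number it improves to $\widetilde O(\eps^{-1/2})$, which is the optimal exponent.
A vanishing floor $\alpha_t$ guarantees global convergence if and only if $\sum_t \log^{-2}(1/\alpha_t)=\infty$.
The sharp rate rests on the recent Projection Lemma of Afham: eigenvalue clipping is non-expansive in the Bures--Wasserstein metric.
\end{abstract}

\section{Introduction}
This article concerns convex minimization over positive semidefinite matrices, carried out by gradient descent on a factor~\cite{BM03}.
When the factor has at least as many columns as rows, the model covers overparameterized matrix sensing and two-layer networks with quadratic activation, whose neurons are the columns.

\begin{problem}\label{P1}
Let $f$ be a convex function on the space $\Sym$ of real symmetric matrices, and suppose that $f$ is \emph{$L$-smooth}:
\begin{equation}\label{Eq:Smooth}
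\|\nabla f(S)-\nabla f(S')\|_\op\le L\|S-S'\|_1 .
\end{equation}
Given $W_0\in\mathbb R^{d\times m}$ with $S_0:=W_0W_0^\top\succ0$, minimize $f(WW^\top)$.
We assume that $\Omega:=\{S\succeq0:f(S)\le f(S_0)\}$ is bounded, and fix $R,\Lambda>0$ such that $\Tr S\le R$ and $\|\nabla f(S)\|_\op\le\Lambda$ on $\Omega$.
We write $S_\star\in\Omega$ for a minimizer over the cone and $f_\star:=f(S_\star)$.
\end{problem}
Here $\|\cdot\|_1$ is the trace norm, so~\eqref{Eq:Smooth} is implied by $L$-smoothness in the Frobenius norm.
We call a step size \emph{admissible} if $0<\eta\le 1/(20(\Lambda+LR))$.

\paragraph{Global optimality without a running time.}
Gradient descent replaces $W$ by $(I-2\eta\nabla f(WW^\top))W$.
Its continuous-time limit is the case $\Phi(w)=ww^\top$ of the mean-field dynamics of Chizat and Bach~\cite{CB18}.
They proved that if the initial neurons cover all directions and the flow converges, then its limit is optimal.
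Their survey~\cite[Sec.~4.1]{BC22} lists as open problems the absence of any estimate of the error as a function of time, and of the number of neurons required.

Chizat~\cite[Sec.~4.3]{Chi22} isolated the obstacle.
While the density of neurons stays above a level $\alpha$, the error is $O(1/\sqrt{\alpha t})$.
The density may, however, decay too quickly for this to help, and the bound says nothing once $\alpha\le1/t$.
In the factorized model, a measure of neurons that dominates $\alpha$ times the uniform distribution on the sphere has second moment $S\succeq(\alpha/d)I$.
We therefore pose the question under the weaker, spectral, condition.

\begin{problem}\label{P2}
Suppose that the eigenvalues of the iterates $S_t=W_tW_t^\top$ are kept above a \emph{floor} $\alpha_t$.
For a constant floor $\alpha$, how many steps are needed to reach $f(S_t)-f_\star\le\eps$?
For a vanishing floor, how fast may $\alpha_t$ decay before global convergence is lost?
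\end{problem}

\paragraph{A very low floor suffices.}
We answer both questions, with matching upper and lower bounds.
The floor is enforced by raising every eigenvalue below $\alpha_t$ to $\alpha_t$ after each step.
Afham~\cite{Afh26} recently showed that this operation is a non-expansive projection for the Bures--Wasserstein (BW) distance, and used it to compute BW barycenters.
In that problem the solution is well conditioned, and the iteration count is polynomial in $1/\alpha$.
Here the solution may be singular, so the floor must be small, and we show that its cost is only $\log^2(1/\alpha)$.

Our results concern the factorized model and do not cover general activation functions.
They apply to unmodified gradient descent for as long as its spectrum stays above the floor (Remark~\ref{Rem:Plain}).

\subsection{Related Works}
\textbf{Mean-field global convergence.}
The qualitative theorem of~\cite{CB18} has been extended to broader classes of shallow models, still assuming that the flow converges~\cite{PPP26}.
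Local rates for ReLU networks appear in~\cite{CCCF26}.
The closest global rates are the bound of~\cite{Chi22} quoted above and that of Wei, Lee, Liu and Ma~\cite{WLLM19}.
The latter continually inject uniformly distributed neurons into an infinitely wide network and reach accuracy $\eps$ in time $\widetilde O(d^2/\eps^4)$.
Both works allow more general neurons than we do.
Our Lemma~\ref{Lem:Escape} is a discrete matrix form of the mass-growth argument of~\cite{WLLM19}.

\textbf{Factored gradient descent.}
For general convex losses, local rates were proved in~\cite{BKS16}.
Global guarantees can be obtained by adding random perturbations~\cite{JGNKJ17}; a direct application, with tolerance of order $\eps$ on the negative curvature, costs $\widetilde O(\eps^{-4})$ steps.
For least squares with a small restricted isometry constant and small initialization, \cite{SS21,ZKHC24} together give an $O(1/t^2)$ rate, and \cite{XDD24} proves a matching lower bound.
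Preconditioning gives faster local rates under strong convexity~\cite{ZFZ23}, and convex methods that act directly on $S$ need only $O(1/\eps)$ steps.
Our subject is the complexity of the factored gradient step itself.

\textbf{Projections in the BW geometry.}
Projected BW gradient descent converges linearly under strong convexity, at a rate that deteriorates with the smallest eigenvalue~\cite{FHL24,Afh26}.
Clipping from above was shown to be a BW contraction in~\cite{ACGS21}.
We need clipping from below, for which the feasible set of factors is not convex; this case is due to~\cite{Afh26}.

\subsection{Our contributions}
\paragraph{1. Global rates that are logarithmic in the floor.}
With a constant floor, $O(\log^2(1/\alpha)/\eps^2)$ steps suffice for every smooth convex loss, at every width $m\ge d$ (Theorem~\ref{Thm:Upper}).
Under strong convexity the count is $\widetilde O(\eps^{-1/2})$.
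This extends the $1/t^2$ rate of matrix sensing, up to logarithms, to arbitrary condition numbers and initial points.

\paragraph{2. A matching lower bound.}
The product $\log^2(1/\alpha)/\eps^2$ cannot be improved (Theorem~\ref{Thm:Lower}).
This contrasts with diagonal problems, where the flow is a mirror descent~\cite{AW20} and has rate $1/t$.

\paragraph{3. The exact condition on a vanishing floor.}
Global convergence holds on all instances exactly when $\sum_t\log^{-2}(1/\alpha_t)$ diverges (Theorem~\ref{Thm:Threshold}).
Thus a floor decaying like $e^{-\sqrt{t\log t}}$ is sufficient, and one decaying like $e^{-\sqrt t\,\log t}$ is not.

\begin{table}[t]
\centering
\begin{tabular}{llc}
\toprule
& Hypothesis or modification & Time to accuracy $\eps$\\
\midrule
Chizat and Bach~\cite{CB18}$^\dagger$ & the flow converges & no rate\\
Wei et al.~\cite{WLLM19}$^\dagger$ & injection of neurons & $\widetilde O(d^2/\eps^4)$\\
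Chizat~\cite{Chi22}$^\dagger$ & density at least $\alpha$ & $O(1/(\alpha\eps^2))$\\
Jin et al.~\cite{JGNKJ17} & random perturbations & $\widetilde O(1/\eps^4)$\\
\textbf{This work} & eigenvalues at least $\alpha$ & $\Theta(\log^2(1/\alpha)/\eps^2)$\\
\bottomrule
\end{tabular}
\caption{Global guarantees for smooth convex losses, with smoothness and radius constants suppressed. $^\dagger$Continuous time and infinite width, for more general neurons.}
\label{Tab}
\end{table}

Table~\ref{Tab} compares the guarantees, and the next statement collects the convex case.
\begin{tbox}
\begin{theorem}[Summary]
Consider Problem~\ref{P1} with $L,R,\Lambda$ bounded by a sufficiently large absolute constant, and fix a sufficiently small constant step size.
For small $\eps$ and any constant floor $\alpha\le(\eps/d)^{C}$, where $C$ is an absolute constant, clipped gradient descent reaches accuracy $\eps$ in $O(\log^2(1/\alpha)/\eps^2)$ steps.
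Instances with $d=O(1/\eps)$ require that many steps.
A floor $\alpha_t\downarrow0$ ensures $f(S_t)\to f_\star$ on all instances if and only if $\sum_t\log^{-2}(1/\alpha_t)=\infty$.
\end{theorem}
\end{tbox}
\begin{proof}
See Theorems~\ref{Thm:Upper}, \ref{Thm:Threshold} and~\ref{Thm:Lower}.
\end{proof}

\paragraph{Techniques.}
Near a suboptimal stationary point, $\nabla f$ has a negative eigenvalue $-\lambda$.
The floor places mass in the corresponding direction, and that mass grows until the gradient changes.
So the gradient must move by $\lambda/2$ within time $\log(1/\alpha)/\lambda$.
The remaining task is to show that this motion is paid for by a decrease of the loss.
Smoothness alone leads to a count of order $\eps^{-3}$.
We reach $\eps^{-2}$ by comparing the lengths of consecutive steps, as in convex optimization.
The comparison survives the clip because the clip is non-expansive in the BW metric.
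It is iterated many times, so a Lipschitz constant larger than one would not do.

For the lower bounds we build a $3\times3$ block whose gradient always has a descent direction, but whose small eigenvalues never grow appreciably.
We couple such blocks to a slow clock and interpolate the resulting trajectory by a smooth convex function.

\paragraph{Organization.}
Section~\ref{Sec:Prelim} fixes notation and recalls the Projection Lemma.
Section~\ref{Sec:Alg} gives the algorithm and its one-step estimates.
Sections~\ref{Sec:Upper} and~\ref{Sec:Lower} prove the upper and lower bounds.
Appendices~\ref{App:Interp} and~\ref{App:Hard} construct the hard instances.

\section{Mathematical Preliminaries}\label{Sec:Prelim}
We use $\la X,Y\ra=\Tr[X^\top Y]$ for matrices and $|\cdot|$ for the Euclidean norm of vectors.
The letters $C,c$ denote positive absolute constants that may change from line to line.
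For differentiable convex $f$, condition~\eqref{Eq:Smooth} is equivalent to each of the following~\cite[Thm.~2.1.5]{Nes18}:
\begin{align}
f(S')&\le f(S)+\la\nabla f(S),S'-S\ra+\tfrac L2\|S'-S\|_1^2,\label{Eq:Upper}\\
\la\nabla f(S')-\nabla f(S),S'-S\ra&\ge\tfrac1L\|\nabla f(S')-\nabla f(S)\|_\op^2.\label{Eq:Coco}
\end{align}

\paragraph{The Bures--Wasserstein distance.}
For $S,S'\succ0$, let $\rb(S,S')$ be the minimum of $\|W-W'\|_\rf^2$ over square matrices with $WW^\top=S$ and $W'W'^\top=S'$.
A minimizing pair is an \emph{optimal pairing}.
The function $\sqrt\rb$ is a metric, and $(W,MW)$ is an optimal pairing whenever $W$ is invertible and $M\succ0$~\cite{BJL19,Afh26}.
For any two factors, H\"older's inequality gives
\begin{equation}\label{Eq:Holder}
\|S'-S\|_1\le(\|W\|_\rf+\|W'\|_\rf)\,\|W'-W\|_\rf .
\end{equation}

\paragraph{Eigenvalue clipping.}
Let $\clip_\alpha(S)$ be obtained from $S\succ0$ by replacing each eigenvalue $x$ with $\max\{x,\alpha\}$.
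Then
\begin{equation}\label{Eq:Order}
S\preceq\clip_\alpha(S)\preceq S+\alpha I .
\end{equation}
The following is the Projection Lemma of~\cite{Afh26}, with the upper clipping level chosen above all the eigenvalues involved.
\begin{tbox}
\begin{lemma}[Projection Lemma~\cite{Afh26}]\label{Lem:Proj}
For $S,S'\succ0$ and $\alpha>0$, the matrix $\clip_\alpha(S)$ minimizes $\rb(S,\cdot)$ over $\{X:X\succeq\alpha I\}$, and
\[
\rb(\clip_\alpha(S),\clip_\alpha(S'))\le\rb(S,S').
\]
\end{lemma}
\end{tbox}

\section{The Algorithm: Clipped Factored Gradient Descent}\label{Sec:Alg}
\begin{algorithm}[H]
\caption{Clipped factored gradient descent}\label{Alg}
\begin{algorithmic}[1]
\Require Step size $\eta$; floors $\alpha_0\ge\alpha_1\ge\dots>0$; a factor $W_0$ with $W_0W_0^\top\succeq\alpha_0I$.
\For{$t=0,1,\dots$}
\State $Z\gets(I-2\eta\nabla f(W_tW_t^\top))W_t$ and $K_t\gets ZZ^\top$ \Comment{gradient step}
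\State $W_{t+1}\gets\clip_{\alpha_{t+1}}(K_t)^{1/2}K_t^{-1/2}Z$ \Comment{raise small singular values}
\EndFor
\end{algorithmic}
\end{algorithm}
The clip takes $O(d^2m)$ operations, the same order as the matrix product in the gradient step.
With $G_t:=\nabla f(S_t)$ and $M_t:=I-2\eta G_t$, the iteration reads
\begin{equation}\label{Eq:Iter}
K_t=M_tS_tM_t,\qquad S_{t+1}=\clip_{\alpha_{t+1}}(K_t).
\end{equation}
It does not depend on the width, so we take $m=d$ in the proofs.
In this section and the next, $\eta$ is admissible. We track the quantities
\begin{gather*}
e_t:=f(S_t)-f_\star,\qquad b_t:=\rb(S_t,S_{t+1}),\qquad p_t:=\|G_tS_t^{1/2}\|_\rf,\\
\delta_t:=\|G_{t+1}-G_t\|_\op,\qquad\lambda_t:=\max\{0,-\lambda_{\min}(G_t)\},\qquad\ell_t:=1+\log(R/\alpha_t)\ge1.
\end{gather*}

\subsection{Descent and the optimality gap}
The first half of the Projection Lemma gives descent.
\begin{tbox}
\begin{lemma}[Descent]\label{Lem:Descent}
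For every $t$ we have $S_t\in\Omega$ and
\[
e_{t+1}\le e_t-\frac{b_t}{4\eta},\qquad \delta_t^2\le4L^2R\,b_t,\qquad p_t\le\frac{\sqrt{b_t}}{2\eta}+\Lambda\sqrt{d\alpha_t}.
\]
\end{lemma}
\end{tbox}
\begin{proof}
Assume inductively that $S_t\in\Omega$, so $M_t\succ0$.
Put $V:=2G_tW_t$, $Z:=W_t-\eta V$ and $\Delta:=W_{t+1}-W_t$.
Both $(W_t,Z)$ and $(Z,W_{t+1})$ are optimal pairings.
Since $S_t\succeq\alpha_{t+1}I$, Lemma~\ref{Lem:Proj} gives
\[
\|\Delta+\eta V\|_\rf^2=\rb(K_t,S_{t+1})\le\rb(K_t,S_t)=\|\eta V\|_\rf^2 .
\]
Hence $\la V,\Delta\ra\le-\|\Delta\|_\rf^2/(2\eta)$ and $\|\Delta\|_\rf\le4\eta\Lambda\sqrt R\le\sqrt R/5$.
By~\eqref{Eq:Upper} and~\eqref{Eq:Holder},
\[
e_{t+1}-e_t\le\la V,\Delta\ra+\la G_t,\Delta\Delta^\top\ra+3LR\|\Delta\|_\rf^2\le-\frac{\|\Delta\|_\rf^2}{4\eta}\le-\frac{b_t}{4\eta}.
\]
In particular $S_{t+1}\in\Omega$.
The bound on $\delta_t$ follows from~\eqref{Eq:Smooth} and from~\eqref{Eq:Holder} applied to an optimal pairing.

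Finally, the singular values of $Z$ are at least $(1-2\eta\Lambda)\sqrt{\alpha_t}$, so the clip moves each by at most $2\eta\Lambda\sqrt{\alpha_t}$.
The triangle inequality yields $2\eta p_t=\sqrt{\rb(S_t,K_t)}\le\sqrt{b_t}+2\eta\Lambda\sqrt{d\alpha_t}$.
\end{proof}

The gap is controlled by the factored gradient together with the most negative eigenvalue of $G_t$.
Strong convexity is always meant in the Frobenius norm.
\begin{tbox}
\begin{lemma}[Gap bounds]\label{Lem:Gap}
We have $e_t\le\sqrt R\,p_t+R\lambda_t$.
If $f$ is $\mu$-strongly convex and $r:=\max\{1,\operatorname{rank}S_\star\}$, then also
\[
e_t\le2r\lambda_t^2/\mu+4(dp_t^4/\mu)^{1/3}.
\]
\end{lemma}
\end{tbox}
\begin{proof}
Drop the index $t$.
Convexity gives $e\le\la G,S\ra-\la G,S_\star\ra\le\sqrt R\,p+R\lambda$.

For the second bound we may assume $p>0$, since otherwise $G=0$.
Let $X:=S-S_\star$, and let $Q$ be the spectral projector of $S$ for the eigenvalues below some $\sigma>0$.
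Then $\|G(I-Q)\|_\rf^2\le p^2/\sigma$, so $\|G-QGQ\|_\rf^2\le2p^2/\sigma$.
Also $\la QGQ,S\ra\le p\sqrt{d\sigma}$.
The projector $\Pi$ onto the range of $QS_\star Q$ has rank at most $r$ and satisfies $\Pi\preceq Q$, so
\[
-\la QGQ,S_\star\ra\le\lambda\la\Pi,S_\star\ra=\lambda\la\Pi,S-X\ra\le\lambda(r\sigma+\sqrt r\|X\|_\rf).
\]
Insert these estimates into $e\le\la G,X\ra-\frac\mu2\|X\|_\rf^2$ and maximize over $\|X\|_\rf$:
\[
e\le\frac{2p^2}{\mu\sigma}+\frac{r\lambda^2}\mu+p\sqrt{d\sigma}+\lambda r\sigma .
\]
Now use $\lambda r\sigma\le r\lambda^2/(2\mu)+\mu d\sigma^2/2$ and choose $\sigma=(p^2/(\mu^2d))^{1/3}$.
\end{proof}

\subsection{Non-expansiveness controls consecutive steps}
For a convex function on a Euclidean space, gradient steps get shorter, and they shorten by an amount that measures the change of the gradient.
The second half of the Projection Lemma lets us transfer this fact to the clipped factored iteration.
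The only loss is a term proportional to $\lambda_t$.
\begin{tbox}
\begin{lemma}[Step comparison]\label{Lem:Step}
If the floor is constant, then
\[
b_{t+1}\le\big(1+5\eta\max\{\lambda_t,\lambda_{t+1}\}\big)\,b_t-\frac\eta L\,\delta_t^2 .
\]
\end{lemma}
\end{tbox}
\begin{proof}
Let $(W,W')$ be an optimal pairing for $(S_t,S_{t+1})$. Set
\[
\Delta:=W'-W,\qquad\bar G:=\tfrac12(G_t+G_{t+1}),\qquad Y:=(G_{t+1}-G_t)(W+W').
\]
By Lemma~\ref{Lem:Proj},
\[
b_{t+1}\le\rb(K_t,K_{t+1})\le\|M_{t+1}W'-M_tW\|_\rf^2=\|(I-2\eta\bar G)\Delta-\eta Y\|_\rf^2 .
\]
Expanding and using $4\la\bar G\Delta,Y\ra\le4\|\bar G\Delta\|_\rf^2+\|Y\|_\rf^2$, we obtain
\[
b_{t+1}\le\la\Delta,(I-4\eta\bar G+8\eta^2\bar G^2)\Delta\ra-2\eta\la\Delta,Y\ra+2\eta^2\|Y\|_\rf^2 .
\]
Each eigenvalue $x$ of $\eta\bar G$ has $|x|\le1/20$, so $1-4x+8x^2\le1+5\max\{0,-x\}$.
The first term is therefore at most $(1+5\eta\max\{\lambda_t,\lambda_{t+1}\})b_t$.
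The symmetric part of $(W+W')\Delta^\top$ is $S_{t+1}-S_t$, so~\eqref{Eq:Coco} gives $\la\Delta,Y\ra\ge\delta_t^2/L$.
Finally, $2\eta^2\|Y\|_\rf^2\le8\eta^2R\delta_t^2\le\eta\delta_t^2/L$.
\end{proof}

\section{Global Convergence with Logarithmic Dependence on the Floor}\label{Sec:Upper}
The first ingredient says that a gradient with a negative eigenvalue cannot stay still.
\begin{tbox}
\begin{lemma}[Escape]\label{Lem:Escape}
If $\lambda_a>0$ and the integer $\tau$ satisfies $\tau\ge\ell_a/(\eta\lambda_a)$, then $\sum_{t=a}^{a+\tau-1}\delta_t>\lambda_a/2$.
\end{lemma}
\end{tbox}
\begin{proof}
Suppose not.
Let $x_a$ be a unit eigenvector of $G_a$ with eigenvalue $-\lambda_a$, and put $x_{t+1}:=M_tx_t/|M_tx_t|$.
In an eigenbasis of $G_t$, this update reweights the squared coordinate at eigenvalue $g$ by $(1-2\eta g)^2$.
That weight is decreasing on $[-\Lambda,\Lambda]$, so $x_{t+1}^\top G_tx_{t+1}\le x_t^\top G_tx_t$.
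It follows that
\[
x_{t+1}^\top G_{t+1}x_{t+1}\le x_t^\top G_tx_t+\delta_t .
\]
Thus, throughout the window, $x_t^\top G_tx_t\le-\lambda_a/2$ and $|M_tx_t|\ge1+\eta\lambda_a$.
Let $\Phi:=M_{a+\tau-1}\cdots M_a$.
By~\eqref{Eq:Order}, $S_{a+\tau}\succeq\Phi S_a\Phi^\top\succeq\alpha_a\Phi\Phi^\top$.
Hence $R\ge\alpha_a(1+\eta\lambda_a)^{2\tau}\ge\alpha_a\exp(\eta\lambda_a\tau)>R$, a contradiction.
\end{proof}

The second ingredient converts this motion into descent.
\begin{tbox}
\begin{prop}[Average progress]\label{Prop:Progress}
Let the floor be constant and write $\ell_t=\ell$.
For every $a$ there is an integer $\tau\ge1$ with
\[
e_a-e_{a+\tau}\ge\tau\,\frac{\eta\lambda_a^3}{1280\,L\ell^2}.
\]
\end{prop}
\end{tbox}
\begin{proof}
We may assume $\lambda:=\lambda_a>0$.
Let $\tau$ be the least integer with $\sum_{t=a}^{a+\tau-1}\delta_t>\lambda/2$.
Lemma~\ref{Lem:Escape} gives $\tau\le2\ell/(\eta\lambda)$.
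So this $\tau$ has the required property as soon as
\begin{equation}\label{Eq:Drop}
D:=e_a-e_{a+\tau}\ge\lambda^2/(640L\ell).
\end{equation}
If $\delta_{a+\tau-1}>\lambda/2$, then Lemma~\ref{Lem:Descent} gives $D\ge\lambda^2/(64\eta L^2R)\ge\lambda^2/(4L)$, and~\eqref{Eq:Drop} holds.

Otherwise $\lambda_t\le2\lambda$ for $a\le t\le a+\tau$.
Sum Lemma~\ref{Lem:Step} over the window, and use Cauchy--Schwarz and $\sum b_t\le4\eta D$:
\[
\frac{\eta^2\lambda^3}{8L\ell}\le\frac\eta L\cdot\frac{\lambda^2}{4\tau}\le\frac\eta L\sum_{t=a}^{a+\tau-1}\delta_t^2\le b_a+40\eta^2\lambda D .
\]
One of the two terms on the right is at least half of the left side.
If it is the second, then~\eqref{Eq:Drop} holds.
If it is the first, then $e_a-e_{a+1}\ge\eta\lambda^3/(64L\ell)$, and the claim holds with $\tau=1$.
\end{proof}

\begin{tbox}
\begin{theorem}[Global rates]\label{Thm:Upper}
Run Algorithm~\ref{Alg} with an admissible step size and a constant floor $\alpha$, and let $\ell:=1+\log(R/\alpha)$.
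\begin{enumerate}
\item[(i)] If $\alpha\le\eps^2/(9\Lambda^2Rd)$, then $f(S_T)-f_\star\le\eps$ for all
\[
T\ge\frac C\eta\Big(\frac R\eps+\frac{LR^3\ell^2}{\eps^2}\Big).
\]
\item[(ii)] If $f$ is $\mu$-strongly convex, $r=\max\{1,\operatorname{rank}S_\star\}$ and $\alpha\le\sqrt\mu\,(\eps/d)^{3/2}/(100\Lambda^2)$, then $f(S_T)-f_\star\le\eps$ for all
\[
T\ge\frac C{\eta\sqrt{\mu\eps}}\Big(\sqrt d+\frac L\mu\,r^{3/2}\ell^2\Big).
\]
\end{enumerate}
\end{theorem}
\end{tbox}
\begin{proof}
Suppose $e_a>\gamma\ge\eps$.
We show that some window starting at time $a$ decreases the loss by at least $\rho(\gamma)$ per step on average, for a function $\rho$ given below.

In case (i), Lemmas~\ref{Lem:Descent} and~\ref{Lem:Gap} give $\gamma\le\sqrt{Rb_a}/(2\eta)+\gamma/3+R\lambda_a$.
So either $b_a/(4\eta)\ge\eta\gamma^2/(9R)$ or $\lambda_a\ge\gamma/(3R)$.
We use a single step in the first case and Proposition~\ref{Prop:Progress} in the second. This gives
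\[
\rho(\gamma)=c\eta\min\{\gamma^2/R,\ \gamma^3/(LR^3\ell^2)\}.
\]

In case (ii), Lemma~\ref{Lem:Gap} shows that either $\lambda_a\ge\sqrt{\mu\gamma/(4r)}$ or $p_a\ge q:=(\mu\gamma^3/(512d))^{1/4}$.
The condition on $\alpha$ gives $\Lambda\sqrt{d\alpha}\le q/2$, so the second alternative implies $b_a\ge\eta^2q^2$. This gives
\[
\rho(\gamma)=c\eta\gamma^{3/2}\min\{\sqrt{\mu/d},\ (\mu/r)^{3/2}/(L\ell^2)\}.
\]

Starting at time $0$, concatenate such windows until the gap is at most $\eps$.
For $\gamma=2^i\eps$, the windows that begin with a gap in $(\gamma,2\gamma]$ together decrease the loss by at most $2\gamma$.
Their total length is thus at most $2\gamma/\rho(\gamma)$.
Summing over $i\ge0$ proves both bounds.
\end{proof}

\begin{remark}[The exponent in (ii) is optimal]
Take $f=\frac\mu2\|S\|_\rf^2$ and $S_0=s_0I$.
Then $S_t=s_tI$ with $s_{t+1}\ge s_t(1-2\eta\mu s_t)^2$, so $1/s_t\le1/s_0+5\eta\mu t$.
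As $\eps\to0$, accuracy $\eps$ requires $\Omega(\sqrt d/(\eta\sqrt{\mu\eps}))$ steps.
This is the slowdown studied in~\cite{XDD24}.
\end{remark}

\subsection{Letting the floor vanish}
\begin{tbox}
\begin{theorem}[The exact condition on the floor]\label{Thm:Threshold}
Let $1>\alpha_0\ge\alpha_1\ge\dots>0$ tend to zero. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_t\log^{-2}(1/\alpha_t)=\infty$.
\item[(b)] On every instance of Problem~\ref{P1} with $S_0\succeq\alpha_0I$, and for every admissible step size, Algorithm~\ref{Alg} satisfies $f(S_t)\to f_\star$.
\end{enumerate}
If (a) fails, then (b) fails for a strongly convex loss in a dimension that does not depend on $(\alpha_t)$.
\end{theorem}
\end{tbox}
\begin{proof}[Proof that (a) implies (b)]
Suppose $e_t\downarrow e_\infty>0$.
By Lemma~\ref{Lem:Descent}, $\sum_tb_t<\infty$, so $\sum_t\delta_t^2<\infty$ and $p_t\to0$.
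By Lemma~\ref{Lem:Gap}, there is a $t_0$ such that $\lambda_t\ge\lambda:=e_\infty/(2R)$ for all $t\ge t_0$.
Define $t_{i+1}:=t_i+\tau_i$, where $\tau_i:=\lceil\ell_{t_i}/(\eta\lambda)\rceil\le2\ell_{t_i}/(\eta\lambda)$.
Lemma~\ref{Lem:Escape}, Cauchy--Schwarz and the monotonicity of $\ell_t$ give
\[
\sum_{t_i\le t<t_{i+1}}\delta_t^2\ge\frac{\lambda^2}{4\tau_i}\ge\frac{\eta^2\lambda^4}{16}\cdot\frac{\tau_i}{\ell_{t_i}^2}\ge\frac{\eta^2\lambda^4}{16}\sum_{t_i\le t<t_{i+1}}\ell_t^{-2}.
\]
Summing over $i$ contradicts (a).
The converse is proved in Section~\ref{Sec:Lower}.
\end{proof}

\begin{remark}[Unmodified gradient descent]\label{Rem:Plain}
Plain gradient descent coincides with Algorithm~\ref{Alg} for any floor that its eigenvalues respect.
So if $\lambda_{\min}(S_t)\ge\alpha$ up to time $T$, Theorem~\ref{Thm:Upper} applies at time $T$, after decreasing $\alpha$ if necessary.
Likewise, a bound $\lambda_{\min}(S_t)\ge e^{-O(\sqrt t)}$ implies $f(S_t)\to f_\star$, with no assumption that the iterates converge.
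\end{remark}

\section{Matching Lower Bounds}\label{Sec:Lower}
Both lower bounds come from one family of instances.
Informally, the trajectory moves at speed $v_t$ along a set of saddle points.
Each step uses an amount $hv_t^2$ of a budget of order $n$, and a floor below $e^{-70/v_t}$ is too low to trigger an escape.
\begin{tbox}
\begin{prop}[Hard instances]\label{Prop:Hard}
There are absolute constants $A\ge1$ and $\vartheta,h_*,v_*>0$ with the following property.
Let $n\ge1$ be an integer, $0<h\le h_*$ and $T\in\mathbb N\cup\{\infty\}$.
Let the floors $\alpha_t$ and the numbers $v_t>0$ satisfy, for all $t\ge0$,
\begin{enumerate}
\item[(H1)] $v_0\le v_*$ and $0\le1/v_{t+1}-1/v_t\le\vartheta h$;
\item[(H2)] $A\sum_{s<T}hv_s^2\le n$;
\item[(H3)] $\max\{n,1/h\}\le e^{1/v_0}$ and $n\alpha_t\le e^{-70/v_t}$.
\end{enumerate}
Then there is a $c$-strongly convex instance of Problem~\ref{P1}, with $d\le Cn$, $L,R,\Lambda\le C$ and $S_0\succeq\alpha_0I$, on which Algorithm~\ref{Alg} with $\eta=nh$ satisfies
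\[
f(S_t)-f_\star\ge\frac c{n^2}\Big(1+\sum_{t\le s<T}hv_s^2\Big)\qquad\text{for all finite }t\le T.
\]
\end{prop}
\end{tbox}
\begin{proof}
See Appendix~\ref{App:Hard}.
\end{proof}

\begin{tbox}
\begin{theorem}[The convex rate is tight]\label{Thm:Lower}
Let $0<\eps\le c$, $0<\eta\le1$ and $0<\alpha\le(\eta\eps)^{140}$.
There is an instance with $d\le C/\eps$ and $L,R,\Lambda\le C$ on which Algorithm~\ref{Alg} with constant floor $\alpha$ has
\[
f(S_t)-f_\star>\eps\qquad\text{for all }t\le c\,\frac{\log^2(1/\alpha)}{\eta\eps^2}.
\]
\end{theorem}
\end{tbox}
\begin{proof}
For a small absolute constant $c'\le1$, apply Proposition~\ref{Prop:Hard} with
\[
n=\lfloor c'/\eps\rfloor,\qquad h=\eta/n,\qquad v_t\equiv v=140/\log(1/\alpha),\qquad T=\lfloor n/(Ahv^2)\rfloor .
\]
For small $\eps$ we have $h\le h_*$, and (H1) and (H2) hold.
Condition (H3) holds because $e^{1/v}\ge1/(\eta\eps)\ge1/h\ge n$ and $n\alpha\le\sqrt\alpha=e^{-70/v}$.
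For $t\le T/2$ the gap is at least $c/(An)$, which exceeds $\eps$ when $c'$ is small.
Finally, $T\ge c\log^2(1/\alpha)/(\eta\eps^2)$.
\end{proof}

A polynomially small floor is unavoidable in polynomial dimension, since for $f=\Tr S$ the gap never falls below $d\alpha$.

\begin{proof}[Completion of the proof of Theorem~\ref{Thm:Threshold}]
Suppose that (a) fails.
Take $n=1$ and $T=\infty$, and fix $h=\eta\le h_*$ small enough to be admissible for the constants in Proposition~\ref{Prop:Hard}.
For $\sigma\ge1$, define
\[
m_t:=\frac{\log(\sigma/\alpha_t)}{70},\qquad\frac1{v_t}:=\min_{0\le a\le t}\big(m_a+\vartheta h(t-a)\big).
\]
Since $m_t$ is non-decreasing, $0\le1/v_{t+1}-1/v_t\le\vartheta h$.
Also $\alpha_t/\sigma\le e^{-70/v_t}$.
Splitting the minimum at $a=t/2$ gives
\[
\sum_tv_t^2\le2\sum_tm_t^{-2}+\sum_t(m_0+\vartheta ht/2)^{-2},
\]
which tends to zero as $\sigma\to\infty$ by dominated convergence.
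For large $\sigma$, conditions (H1)--(H3) therefore hold with the floors $\alpha_t/\sigma$.
We obtain a loss $f$ whose gap stays above $c$ forever.
Now replace $f$ by $\sigma f(\cdot/\sigma)$ and $S_0$ by $\sigma S_0$.
This multiplies the iterates and floors by $\sigma$, and leaves $LR$ and $\Lambda$ unchanged.
Hence (b) fails.
\end{proof}

\section{Conclusion}
We determined how a spectral floor governs factored gradient descent on smooth convex losses.
A small constant floor gives worst-case complexity $\Theta(\log^2(1/\alpha)/\eps^2)$, and a vanishing floor suffices exactly when $\sum_t\log^{-2}(1/\alpha_t)$ diverges.
For quadratic neurons with a floor, this supplies the running time sought in~\cite{BC22}, at width $d$, and improves the dependence on the lower bound in~\cite{Chi22} exponentially.

Two questions remain.
The instances of Theorem~\ref{Thm:Lower} have bounded smoothness in the trace norm, and we do not know whether $\eps^{-2}$ stays optimal when the Frobenius smoothness constant is bounded.
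It would also be valuable to find a non-expansive floor for other activation functions, since this is the property that makes Lemma~\ref{Lem:Step} possible.

\begin{thebibliography}{WLLM19}\small
\bibitem[Afh26]{Afh26} A. Afham. Projected Riemannian gradient descent for the Bures--Wasserstein barycenter: dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.
\bibitem[ACGS21]{ACGS21} J. Altschuler, S. Chewi, P. Gerber, A. Stromme. Averaging on the Bures--Wasserstein manifold: dimension-free convergence of gradient descent. \emph{NeurIPS}, 2021.
\bibitem[ALM18]{ALM18} D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018.
\bibitem[AMA05]{AMA05} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
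\bibitem[Ass83]{Ass83} P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. \emph{Bull. Soc. Math. France} 111, 1983.
\bibitem[AW20]{AW20} E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. \emph{NeurIPS}, 2020.
\bibitem[BC22]{BC22} F. Bach, L. Chizat. Gradient descent on infinitely wide neural networks: global convergence and generalization. \emph{Proc. ICM}, 2022. arXiv:2110.08084.
\bibitem[BJL19]{BJL19} R. Bhatia, T. Jain, Y. Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37, 2019.
\bibitem[BKS16]{BKS16} S. Bhojanapalli, A. Kyrillidis, S. Sanghavi. Dropping convexity for faster semi-definite optimization. \emph{COLT}, 2016.
\bibitem[BM03]{BM03} S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.
\bibitem[CB18]{CB18} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
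\bibitem[CCCF26]{CCCF26} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem[Chi22]{Chi22} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194, 2022. arXiv:1907.10300.
\bibitem[FHL+24]{FHL24} J. Fan, Y. Han, Z. Liu, J.-F. Cai, Y. Wang, Z. Zhou. On the convergence of projected Bures--Wasserstein gradient descent under Euclidean strong convexity. \emph{ICML}, 2024.
\bibitem[JGN+17]{JGNKJ17} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem[Nes18]{Nes18} Y. Nesterov. \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\bibitem[PPP26]{PPP26} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
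\bibitem[SS21]{SS21} D. St\"oger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem[THG17]{THG17} A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
\bibitem[Whi35]{Whi35} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
\bibitem[WLLM19]{WLLM19} C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem[Wu74]{Wu74} M.-Y. Wu. A note on stability of linear time-varying systems. \emph{IEEE Trans. Automat. Control} 19, 1974.
\bibitem[XDD24]{XDD24} N. Xiong, L. Ding, S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. \emph{ICLR}, 2024.
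\bibitem[ZFZ23]{ZFZ23} G. Zhang, S. Fattahi, R. Zhang. Preconditioned gradient descent for overparameterized nonconvex Burer--Monteiro factorization with global optimality certification. \emph{JMLR} 24, 2023.
\bibitem[ZKHC24]{ZKHC24} J. Zhuo, J. Kwon, N. Ho, C. Caramanis. On the computational and statistical complexity of over-parameterized matrix sensing. \emph{JMLR} 25, 2024.
\end{thebibliography}

\appendix
\section{Smooth Convex Interpolation in the Trace Norm}\label{App:Interp}
As in~\cite{THG17}, we specify a trajectory first and find the loss afterwards.
We use the convex-envelope construction of~\cite{ALM18}, allowing a different Euclidean norm at each point.
\begin{tbox}
\begin{lemma}\label{Lem:Interp}
Let $(S_t,G_t,F_t)$ be a family in $\Sym\times\Sym\times\mathbb R$.
For each $t$, let $\|\cdot\|_t$ be an inner-product norm with $\|X\|_t^2\le2\|X\|_1^2$, and let $\|\cdot\|_{t,*}$ be its dual.
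Suppose that
\[
F_t-F_s-\la G_s,S_t-S_s\ra\ge\frac1{2L_0}\|G_t-G_s\|_{t,*}^2\qquad\text{for all }s,t.
\]
Then some convex $4L_0$-smooth function $F$ satisfies $F(S_t)=F_t$ and $\nabla F(S_t)=G_t$ for all $t$.
\end{lemma}
\end{tbox}
\begin{proof}
Put $a_t(X):=F_t+\la G_t,X-S_t\ra$ and $q_t(X):=a_t(X)+\frac{L_0}2\|X-S_t\|_t^2$.
Minimizing $q_t-a_s$ shows that the hypothesis says exactly $q_t\ge a_s$.
Let $F(X)$ be the infimum of $\sum_i\pi_iq_{t_i}(X_i)$ over all indices $t_i$ and all finite convex combinations $X=\sum_i\pi_iX_i$.
Then $F$ is convex and $a_t\le F\le q_t$, so $F$ has the prescribed values and gradients.

Translating all the $X_i$ by $\pm H$ gives $F(X+H)+F(X-H)-2F(X)\le2L_0\|H\|_1^2$.
For a subgradient $G$ at $X$, it follows that $F(X+H)\le F(X)+\la G,H\ra+2L_0\|H\|_1^2$.
So $F$ is differentiable and satisfies~\eqref{Eq:Upper} with $L=4L_0$.
\end{proof}

\section{Construction of the Hard Instances}\label{App:Hard}
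We prove Proposition~\ref{Prop:Hard}.
The construction draws on three classical phenomena: gradient trajectories that circle forever~\cite{AMA05}, functions that vary along a fractal curve of critical points~\cite{Whi35}, and stable linear systems whose frozen coefficients are unstable~\cite{Wu74}.
We first work with step size $h$ and floors $\beta_t:=n\alpha_t$, and rescale at the end.

By Assouad's theorem~\cite{Ass83}, the interval $[0,1]$ with the metric $|a-b|^{1/2}$ has a bi-Lipschitz embedding into some $\mathbb R^k$.
We normalize it as a map $\psi:[0,1]\to[-\frac14,\frac14]^k$ with
\[
c_0|a-b|^{1/2}\le|\psi(a)-\psi(b)|\le|a-b|^{1/2}.
\]
Fix an integer $P\ge64/c_0^2$.
We then choose $\vartheta$ and $h_*$ small, $A$ large, and finally $v_*\le1/(2A)$ small.
Until the last step, the constants $C$, $c$ and those in $O(\cdot)$ do not depend on $A$.

\paragraph{Step 1: the clock.}
Let $\theta_0:=0$ and $\theta_{t+1}:=\theta_t+hv_t$.
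By (H1), $\theta_t\to\infty$.
Put $v(\theta):=v_t$ on $[\theta_t,\theta_{t+1})$ and $E(\theta):=\int_0^\theta v$, so that $E(\theta_t)=\sum_{s<t}hv_s^2$.
Since $\log(v_t/v_{t+1})\le\vartheta hv_t$, the function $v$ changes by a factor of at most $2$ on any interval of length $P$.

Concatenate $n$ copies of the embedding:
\[
\Psi(a):=\big(\psi(\min\{1,\max\{0,a-i\}\})\big)_{i=0}^{n-1}\in\mathbb R^{kn}.
\]
Then $|\Psi(a)-\Psi(b)|^2\le|a-b|$ for all $a,b\ge0$, and $|\Psi(a)-\Psi(b)|^2\ge c_0^2|a-b|$ for $a,b\in[0,n]$.
Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.
For $\theta\in[l,l+1]$ with $l$ an integer, define
\begin{gather*}
z(\theta):=(1-\chi(\theta-l))\,\Psi(AE(l))+\chi(\theta-l)\,\Psi(AE(l+1)),\\
y(\theta):=\big(\tfrac14\cos(\theta/P),\ \tfrac14\sin(\theta/P),\ z(\theta)\big)\in[-\tfrac14,\tfrac14]^{kn+2}.
\end{gather*}
We have $|z(\theta)-\Psi(AE(\theta))|\le\sqrt{2Av(\theta)}$, and $|y'|,|y''|\le C$ because $Av_0\le1$.
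Write $y_t:=y(\theta_t)$ and $\omega_t:=(y_{t+1}-y_t)/h$.
The vector $\omega_t$ is $v_t$ times the average of $y'$ over $[\theta_t,\theta_{t+1}]$, so
\begin{equation}\label{Eq:Omega}
cv_t\le|\omega_t|\le Cv_t,\qquad|\omega_{t+1}-\omega_t|+|v_{t+1}-v_t|\le Chv_t^2 .
\end{equation}

Call a pair $s<t\le T$ \emph{near} if $\theta_t-\theta_s\le P$, and \emph{far} otherwise. We claim that
\begin{equation}\label{Eq:Sep}
\begin{aligned}
|y_t-y_s|&\ge c(\theta_t-\theta_s)&&\text{for near pairs},\\
|y_t-y_s|^2&\ge cA\big(E(\theta_t)-E(\theta_s)\big)\ge cAv_s&&\text{for far pairs}.
\end{aligned}
\end{equation}
The first line comes from the first two coordinates of $y$.
For a far pair, $J:=E(\theta_t)-E(\theta_s)\ge Pv_s/2$.
Using (H2), we get $|z(\theta_t)-z(\theta_s)|\ge c_0\sqrt{AJ}-2\sqrt{2Av_s}\ge\frac{c_0}2\sqrt{AJ}$, which proves the second line.

Combining~\eqref{Eq:Omega} and~\eqref{Eq:Sep}, and noting that $e^{\mathrm i\theta}=(e^{\mathrm i\theta/P})^P$, we obtain for all $s<t\le T$
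\begin{equation}\label{Eq:Lip}
hv_s+|e^{\mathrm i\theta_t}-e^{\mathrm i\theta_s}|+|v_t-v_s|+|\omega_t-\omega_s|\le C|y_t-y_s| .
\end{equation}

\paragraph{Step 2: one block.}
In this step $y$ and $\omega$ are scalars.
In $\mathbb R^3$, let
\[
w(y):=(\cos y,\sin y,0),\qquad u(y):=(-\sin y,\cos y,0),\qquad\nu:=(0,0,1).
\]
Let $O(y,\theta)$ be the orthogonal matrix with columns $w$, $q_1:=u\cos\theta+\nu\sin\theta$ and $q_2:=-u\sin\theta+\nu\cos\theta$.
Define
\[
g_1(\theta):=1-4\cos2\theta+2\cos4\theta,\qquad g_2(\theta):=1+4\cos2\theta+2\cos4\theta .
\]
Both functions have mean $+1$, and yet
\begin{equation}\label{Eq:Trig}
g_1\cos^2\theta+g_2\sin^2\theta=1+2\cos4\theta-4\cos^22\theta=-1 .
\end{equation}
The positive means will keep two eigenvalues small, while~\eqref{Eq:Trig} will make $u$ a descent direction at all times.

For $|\omega|\le Cv$, let $O:=O(y,\theta)$, $O_+:=O(y+h\omega,\theta+hv)$ and $Q:=O^\top O_+$.
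Then $\|Q-I\|_\op\le Chv$.
Factor $Q=NV$, with $N$ unit lower triangular and $V$ upper triangular; both factors depend smoothly on $Q$ near $I$.
Set
\[
D:=\diag(Q_{11},\,1-2hg_1,\,1-2hg_2),\qquad M:=ONDN^\top O^\top,\qquad\mathcal G(y,\omega;\theta,v):=\frac{I-M}{2h}.
\]
The matrix $M$ is positive definite, and $U:=O_+^\top MO=V^{-1}DN^\top$ is upper triangular.
We have $U_{11}=1$, that is, $Mw(y)=w(y+h\omega)$.
The other diagonal entries of $U$ are $(1-2hg_i)(1+O(hv))$, and its off-diagonal entries are $O(hv)$.

The matrix $M$ is a smooth function of $(h,y,\omega,\theta,v)$ and equals $I$ at $h=0$.
Hence $\mathcal G$ is bounded and Lipschitz uniformly in $h$, and it is $2\pi$-periodic in $\theta$.
At $\omega=v=0$ it equals $g_1q_1q_1^\top+g_2q_2q_2^\top$.
Therefore
\begin{equation}\label{Eq:Entries}
u^\top\mathcal Gu=-1+O(v),\qquad u^\top\mathcal Gw=-\frac{\sin h\omega}{2h},\qquad w^\top\mathcal Gw=\frac{1-\cos h\omega}{2h}.
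\end{equation}
For $|\xi|\le\frac12$ and $w':=w(y+\xi)=w\cos\xi+u\sin\xi$, these identities give
\begin{equation}\label{Eq:Block}
\la\mathcal G,w'w'^\top-ww^\top\ra=-\sin^2\xi-\omega\xi+O\big(v(\xi^2+h^2\omega^2)\big).
\end{equation}

We now use one block for each coordinate $j$ of the clock, so $d=3(kn+2)$.
Put $w_{t,j}:=w(y_{t,j})$ and
\[
G_t:=\bigoplus_j\mathcal G(y_{t,j},\omega_{t,j};\theta_t,v_t),\qquad S_0:=\bigoplus_j\big(\beta_0I+(1-\beta_0)w_{0,j}w_{0,j}^\top\big).
\]
Define $S_{t+1}:=\clip_{\beta_{t+1}}\big((I-2hG_t)S_t(I-2hG_t)\big)$.
All these matrices are block diagonal.

\paragraph{Step 3: each block stays close to rank one.}
Fix $j$, and let $X_t$ be the $j$th block of $S_t$ written in the frame $O(y_{t,j},\theta_t)$.
Then $X_{t+1}=\clip_{\beta_{t+1}}(U_tX_tU_t^\top)$, with $U_t$ as in Step 2.
A hat denotes the lower right $2\times2$ corner of a matrix.
Triangularity and~\eqref{Eq:Order} give
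\[
\hat X_t\preceq\sum_{a\le t}\beta_a\Phi_{t,a}\Phi_{t,a}^\top,\qquad\Phi_{t,a}:=\hat U_{t-1}\cdots\hat U_a .
\]
The function $g_i-1$ has the primitive $\Gamma_i=\mp2\sin2\theta+\frac12\sin4\theta$, and $|\Gamma_i|\le5/2$.
By (H1),
\[
\frac{\Gamma_i(\theta_{t+1})}{v_{t+1}}-\frac{\Gamma_i(\theta_t)}{v_t}=h(g_i(\theta_t)-1)+O(h(\vartheta+v_0)).
\]
So the logarithm of the $i$th diagonal entry of $\hat U_t$ is at most $-h$ minus twice this difference.
By telescoping, the diagonal entries of $\Phi_{t,a}$ are at most $\exp(10/v_t-h(t-a))$.
The off-diagonal entry is a sum of $t-a$ terms, each consisting of two such products and one factor $O(h)$.
Consequently
\[
\|\Phi_{t,a}\|_\op^2\le C\exp\big(40/v_t-h(t-a)\big).
\]
For $\vartheta\le1/140$, conditions (H1) and (H3) give $\beta_a\le\exp(-70/v_t+h(t-a)/2)$.
Summing over $a$, we obtain $\|\hat X_t\|_\op\le Ce^{-30/v_t}/h\le Ce^{-28/v_t}$.

Next let $x_t:=(X_t)_{11}$, so $x_0=1$.
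The first row of $U_t$ is $(1,O(hv_t),O(hv_t))$, and hence
\[
|\sqrt{x_{t+1}}-\sqrt{x_t}|\le\|\hat X_t\|_\op^{1/2}+\beta_{t+1}^{1/2}\le Ce^{-14/v_t}.
\]
The function $e^{-14/v}/v^2$ is increasing for small $v$.
So (H2) and (H3) give
\[
\sum_{t\le s<T}e^{-14/v_s}\le\frac{e^{-14/v_t}}{hv_t^2}\sum_{s<T}hv_s^2\le e^{-11/v_t}.
\]
Let $\rho_j:=x_T$, or $\rho_j:=\lim_tx_t$ if $T=\infty$.
Then $|x_t-\rho_j|\le Ce^{-11/v_t}$, and in particular $\rho_j\in[0.9,1.1]$.
The remaining entries of the first row of $X_t$ are at most $(x_t\|\hat X_t\|_\op)^{1/2}$ in absolute value.
Summing over the blocks and using (H3) again, we find that $S_t^\circ:=\bigoplus_j\rho_jw_{t,j}w_{t,j}^\top$ satisfies
\begin{equation}\label{Eq:Close}
\|S_t-S_t^\circ\|_1\le Ce^{-10/v_t}\le Cv_0(hv_t)^2\qquad(t\le T).
\end{equation}

\paragraph{Step 4: the interpolation inequalities.}
Write $\la a,b\ra_\rho:=\sum_j\rho_ja_jb_j$, and define
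\[
F_0:=0,\qquad F_{t+1}:=F_t-\la\omega_t,y_{t+1}-y_t\ra_\rho .
\]
By~\eqref{Eq:Omega}, $chv_t^2\le F_t-F_{t+1}\le Chv_t^2$.
Take distinct $s,t\le T$, in either order, and put $\Delta:=y_t-y_s$.
Sum~\eqref{Eq:Block} over the blocks, and use $\sin^2\xi\ge0.9\,\xi^2$ together with~\eqref{Eq:Lip} and~\eqref{Eq:Close}.
This yields
\[
\la G_s,S_t-S_s\ra\le-(0.8-Cv_0)|\Delta|^2-\la\omega_s,\Delta\ra_\rho .
\]
It remains to bound $F_t-F_s+\la\omega_s,\Delta\ra_\rho$.
Up to sign, this is the sum of $\la\omega_s-\omega_a,y_{a+1}-y_a\ra_\rho$ over the steps $a$ between $s$ and $t$.
For a near pair, \eqref{Eq:Omega} and~\eqref{Eq:Sep} bound it in absolute value by $Cv_0(\theta_t-\theta_s)^2\le Cv_0|\Delta|^2$.
For a far pair, \eqref{Eq:Sep} gives $|F_t-F_s|\le C|\Delta|^2/A$ and $|\la\omega_s,\Delta\ra_\rho|\le C\sqrt{v_0}\,|\Delta|^2$.
With $A$ large and $v_*$ small, we conclude that
\begin{equation}\label{Eq:Breg}
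F_t-F_s-\la G_s,S_t-S_s\ra\ge\tfrac12|\Delta|^2 .
\end{equation}
Equations~\eqref{Eq:Lip} and~\eqref{Eq:Close} also give $\|S_t-S_s\|_\rf\le C|\Delta|$.

We now choose the norm at time $t$.
Group the blocks into classes according to the value of $(y_{t,j},\omega_{t,j})$.
Since $2Av_0\le1$, all but at most two of the $n$ copies of $\psi$ are resting at $\psi(0)$ or $\psi(1)$ during step $t$.
So there are at most $4k+2$ classes.
Writing $X_j$ for the diagonal blocks of $X\in\Sym$, set
\[
\|X\|_t^2:=\|X\|_\rf^2+\sum_{\text{classes }\mathcal C}\Big\|\sum_{j\in\mathcal C}X_j\Big\|_\rf^2\le2\|X\|_1^2 .
\]
The inequality uses $\sum_j\|X_j\|_1\le\|X\|_1$.
Split the $j$th block of $G_t-G_s$ as $H_j+H_j'$, where
\[
H_j:=\mathcal G(y_{t,j},\omega_{t,j};\theta_t,v_t)-\mathcal G(y_{t,j},\omega_{t,j};\theta_s,v_s).
\]
The matrix $H_j$ takes a single value $H_{\mathcal C}$ on each class.
By the Lipschitz property of $\mathcal G$ and~\eqref{Eq:Lip}, we have $\|H_{\mathcal C}\|_\rf\le C|\Delta|$ and $\sum_j\|H_j'\|_\rf^2\le C|\Delta|^2$.
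Cauchy--Schwarz then gives
\begin{equation}\label{Eq:Dual}
\|G_t-G_s\|_{t,*}^2\le\sum_{\mathcal C}\|H_{\mathcal C}\|_\rf^2+\sum_j\|H_j'\|_\rf^2\le C|\Delta|^2 .
\end{equation}

\paragraph{Step 5: the loss.}
For a small absolute constant $\mu>0$, consider the data $(S_t,\,G_t-\mu S_t,\,F_t-\frac\mu2\|S_t\|_\rf^2)$ for $t\le T$.
Since $\|S_t-S_s\|_\rf\le C|\Delta|$, they satisfy~\eqref{Eq:Breg} with $\frac14$ in place of $\frac12$, and they satisfy~\eqref{Eq:Dual}.
Apply Lemma~\ref{Lem:Interp} to these data.
To the resulting function add
\[
\tfrac\mu2\|S\|_\rf^2+\max\{0,\Tr S-d\}^2 .
\]
The second term vanishes near every $S_t$, because each block has trace less than $3$.
We obtain a $\mu$-strongly convex, $C$-smooth function $F$ with $F(S_t)=F_t$ and $\nabla F(S_t)=G_t$.
If $S\succeq0$ and $F(S)\le F(S_0)$, then convexity of the remaining terms gives $\max\{0,\Tr S-d\}^2\le\|G_0\|_\op(\Tr S+d)$.
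Hence $\Tr S\le Cn$ on this sublevel set.

Finally, let $f(S):=F(nS)/n^2$, with initial point $S_0/n\succeq\alpha_0I$.
This loss is $\mu$-strongly convex, with $L,R\le C$ and $\Lambda\le\|G_0\|_\op/n+2LR\le C$.
For $\eta=nh$ we have $\eta\nabla f(S_t/n)=hG_t$.
By induction, Algorithm~\ref{Alg} with floors $\alpha_t$ produces exactly the iterates $S_t/n$ for $t\le T$.

We have two lower bounds on the gap at time $t$.
Comparison with the later iterates gives $cn^{-2}\sum_{t\le s<T}hv_s^2$.
In addition, \eqref{Eq:Entries} provides a unit vector $u$ with $u^\top\nabla f(S_t/n)\,u\le-1/(2n)$.
By~\eqref{Eq:Upper}, adding $uu^\top/(2nL)$ to the iterate lowers the loss by at least $1/(8Ln^2)$.
Averaging the two bounds proves Proposition~\ref{Prop:Hard}. \qed

\end{document}
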